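\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the joint extremes of generative models with a Gaussian prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz generator fed with Gaussian noise has light tails, and a common remedy is to transform each output coordinate. This repairs the margins but leaves the copula unchanged, so one may ask which joint extremes such models can produce. We show that smooth normalizing flows and stochastic diffusion samplers are asymptotically independent, with optimal rates. For general bi-Lipschitz flows we determine exactly the attainable bivariate extreme value copulas, and we determine the multivariate ones up to a bounded factor in their spectral densities. The logistic and Student models are attainable, while the H\"usler--Reiss model is not. Without invertibility, two latent variables suffice for every extreme value copula.
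\end{abstract}

\section{Introduction}
Lipschitz networks cannot turn a Gaussian prior into a heavy tailed distribution (see \cite{Wiese2019}, \cite{Jaini2020} and \cite{Oriol2021}). Many models therefore end with an increasing transformation of each coordinate (see \cite{Boulaguiem2022}, \cite{McDonald2022}, \cite{Hickling2024} and \cite{Pachebat2026}). Whether several coordinates are extreme \emph{together} is still decided by the network. The question of whether a flow preserves the tail dependence of its prior is raised in \cite{Laszkiewicz2021}, and tail dependence is listed as a difficulty in \cite[Section 5]{Laszkiewicz2022} and \cite[Section 4.1]{Engelke2026}. Its loss at high levels is observed numerically in \cite{Krock2023}. Here we ask which extremal dependence structures can be generated from a Gaussian prior.

The closest results we know concern special forms of the distribution. Asymptotic independence is proved for a Gaussian vector plus a light tailed Weibull common factor in \cite{Krupskii2018}, and for a Gaussian vector plus a bounded neural factor in \cite[Proposition 4]{Nag2026}. Balkema and Nolde study light tailed densities through the shape of their level sets: blunt shapes give asymptotic independence \cite{Balkema2010}, while a vertex can give dependence \cite{Balkema2012}. With a heavy tailed prior, \cite{Girard} approximates a given extremal dependence as the latent dimension grows.

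Our starting point is the argument of Oriol and Miot \cite{Oriol2021}. Integrating along rays, they show that a Lipschitz function of a Gaussian vector, conditioned to exceed a high level $q$, stays close to $q$. Their bounds correspond to an overshoot of order $1/q$, and they deduce that the tail index of one coordinate cannot be positive. We apply this overshoot principle to several coordinates at once. In Section 2 it shows that joint extremes are rare whenever the noise can push two coordinates apart. In Section 3 it identifies $1/q$ as the scale on which the extreme value copula is formed, and the regularity of the generator on that scale tells which copulas occur.\\

\underline{Notations}. Throughout the paper:
\begin{itemize}
\item[-] $X$ is a standard Gaussian vector in $\R^n$ and $\gamma_n$ is its law,
\item[-] $\varphi$ and $\Psi$ are the standard Gaussian density and distribution function on $\R$, and $\bar\Psi=1-\Psi$,
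\item[-] $C_\rho$ is the bivariate Gaussian copula of correlation $\rho$,
\item[-] $\norm{\cdot}$ is the Euclidean norm, $B(x,r)$ an open ball, $(e_j)$ the canonical basis, $\one=(1,\dots,1)$, and $\bar z$ the mean of the coordinates of a vector $z$,
\item[-] a \emph{flow} is a bijection $F$ of $\R^n$ such that $F$ and $F^{-1}$ are $K$-Lipschitz for some $K$,
\item[-] for a vector $Y$ with continuous margins, $H_j(q)=-\log\Prob(Y_j>q)$ and $Z_j=H_j(Y_j)$, which is standard exponential,
\item[-] $\chi(p)=\Prob(Z_1>-\log p,\ Z_2>-\log p)/p$, and $Y_1,Y_2$ are \emph{asymptotically independent} if $\chi(p)\to0$ as $p\to0$,
\item[-] $c,C$ are positive constants which may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.
\end{itemize}
The vector $Z$ is unchanged by strictly increasing transformations of the coordinates of $Y$. All our results therefore remain true when such a layer is added to the generator.

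\section{Limitations through Gaussian isoperimetry}
This section treats the generators whose extremes are never dependent. They share the following property.

\begin{definition}
Let $a>0$. Two functions $f_1,f_2$ are \emph{$a$-separated} on a convex set $U\subset\R^n$ if there is a unit vector $h$ such that, whenever $r\ge0$ and $x,x+rh\in U$,
$$
f_1(x+rh)\ge f_1(x)+ar\quad\text{and}\quad f_2(x+rh)\le f_2(x)-ar .
$$
\end{definition}

\begin{thm}\label{thm:sep}
Let $f_1,f_2:\R^n\to\R$ be $L$-Lipschitz and $Y_i=f_i(X)$.
\begin{itemize}
\item[(i)] If $f_1,f_2$ are $a$-separated on $\R^n$, then for all $q_1,q_2$, with $p_i=\Prob(Y_i>q_i)$,
$$
\Prob(Y_1>q_1,\ Y_2>q_2)\le C_\rho(p_1,p_2),\qquad \rho=1-\frac{2a^2}{L^2}.
$$
\item[(ii)] If $f_1,f_2$ are $a$-separated on every ball of radius $\delta$, then for $p=\bar\Psi(t)$,
$$
\chi(p)\le 2^{n+1}e^{3\delta^2/8}\exp\Bigl(-\frac{a\delta t}{2L}\Bigr).
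$$
\end{itemize}
\end{thm}

There is equality in (i) for the linear functions $\sqrt{L^2-a^2}\,x_1\pm ax_2$. When $a<L$, (i) gives
$$
\chi(p)\le \frac1p\,\bar\Psi\Bigl(t\sqrt{2/(1+\rho)}\Bigr)=p^{\frac{1-\rho}{1+\rho}+o(1)} .
$$
For instance, consider a variational autoencoder $Y=G(X)+\sigma\xi$, with $G$ $\ell$-Lipschitz and $\xi$ an independent standard Gaussian vector. Moving $\xi$ along $e_1-e_2$ gives (i) with $\rho=\ell^2/(\ell^2+\sigma^2)$. For diffusion samplers we get the following bound, which does not involve the dimension and requires no smoothness.

\begin{cor}\label{cor:diff}
Let $\xi_0,\dots,\xi_N$ be independent standard Gaussian vectors in $\R^d$, let $b_k:\R^d\to\R^d$ be $\ell_k$-Lipschitz, let $\sigma_k\ge0$, and define
$$
Y^0=\sigma_0\xi_0,\qquad Y^k=Y^{k-1}+b_k(Y^{k-1})+\sigma_k\xi_k .
$$
Set $P_k=\prod_{j>k}(1+\ell_j)$, $L^2=\sum_k\sigma_k^2P_k^2$ and $a^2=\sum_k\sigma_k^2(1+2^{-1/2}-P_k)_+^2$. If $a>0$, any two distinct coordinates of $Y^N$ satisfy the inequality of Theorem \ref{thm:sep}(i).
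\end{cor}

\begin{proof}
Replace each $\xi_k$ by $\xi_k+v_k$. An increment of $b_k$ is the increment of its argument times a matrix $B_k$ of norm at most $\ell_k$. So $Y^N$ changes by $\sum_k\sigma_kM_kv_k$, where $M_k=(I+B_N)\cdots(I+B_{k+1})$ satisfies $\norm{M_k-I}\le P_k-1$. Hence $Y^N$ is an $L$-Lipschitz function of $(\xi_0,\dots,\xi_N)$. Take the unit vector $h$ with blocks $c_k(e_i-e_j)/\sqrt2$, where $c_k=\sigma_k(1+2^{-1/2}-P_k)_+/a$. A move by $rh$ raises coordinate $i$ and lowers coordinate $j$ by at least $r\sum_k\sigma_kc_k(2^{-1/2}-P_k+1)=ar$.
\end{proof}

For the Euler scheme of a diffusion, with $\ell_k=\ell/N$ and $\sigma_k=\sigma/\sqrt N>0$ for $k\ge1$, the correlation $\rho$ has a limit smaller than $1$ as $N\to\infty$. Refining the scheme therefore does not remove the limitation. Smooth deterministic samplers fall under (ii).

\begin{cor}\label{cor:smooth}
If $F$ is a flow with a uniformly continuous differential, any two distinct coordinates of $F(X)$ satisfy $\chi(p)\le C\exp(-c\sqrt{\log(1/p)})$.
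\end{cor}

\begin{proof}
For $x\in\R^n$ let $h$ be the unit vector along $DF(x)^{-1}(e_1-e_2)$. Then $\partial_hF_1(x)=-\partial_hF_2(x)\ge1/(\sqrt2K)$. By uniform continuity, $F_1$ and $F_2$ are $1/(2K)$-separated on $B(x,\delta)$ for some $\delta$ independent of $x$. It remains to use $t\sim\sqrt{2\log(1/p)}$.
\end{proof}

This covers additive coupling flows, contractive residual flows and exactly integrated neural ODEs, when they are built from multilayer perceptrons whose activations have bounded first and second derivatives (tanh, softplus, SiLU).

The form of the rate is optimal, and smoothness cannot be dropped. To see this, let $0<\alpha<1$ and consider one coupling layer followed by a linear map:
$$
F(x)=\bigl(x_1-g(x_2)+\alpha x_2,\ x_1-g(x_2)-\alpha x_2\bigr).
$$
For even $g$ the two margins are equal.
\begin{itemize}
\item[-] If $g(x)=\sqrt{1+x^2}$, then $p=\Prob(Y_1>q)\le\bar\Psi(q)$, so $q\le t$. Moreover $\Prob(Y_1>q,Y_2>q)\ge\Prob(|X_2|\le1)\bar\Psi(q+3)$. Thus $\chi(p)\ge ce^{-3t}$ for small $p$.
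\item[-] If $g(x)=|x|$, condition on $X_2=v/q$. For $u\ge0$ the ratio $\bar\Psi(q+u/q)/\bar\Psi(q)$ is at most $e^{-u}$ and tends to $e^{-u}$. By dominated convergence,
$$
\lim_{p\to0}\chi(p)=\frac{\int e^{-(1+\alpha)|v|}dv}{\int e^{-|v|+\alpha v}dv}=1-\alpha .
$$
\end{itemize}
So two ReLU units can create tail dependence, and smoothing them destroys it. This parallels the role of vertices in \cite{Balkema2010} and \cite{Balkema2012}.\\

To prove Theorem \ref{thm:sep} we need the overshoot principle in a non-asymptotic form. It follows in the standard way from:

\begin{thm}[Gaussian isoperimetry, \cite{Borell1975} and \cite{Sudakov1978}]
If $A\subset\R^n$ is a Borel set with $\gamma_n(A)\ge\Psi(t)$ and $\epsilon>0$, the $\epsilon$-neighbourhood of $A$ has measure at least $\Psi(t+\epsilon)$.
\end{thm}

\begin{lem}\label{lem:over}
Let $f$ be $L$-Lipschitz with $\Prob(f(X)>q)\le\bar\Psi(t)$. Then for $\epsilon>0$,
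$$
\Prob(f(X)>q+L\epsilon)\le\bar\Psi(t+\epsilon)\le e^{-t\epsilon}\,\bar\Psi(t).
$$
\end{lem}

\begin{proof}
We have $f\le q+L\epsilon$ on the $\epsilon$-neighbourhood of $\{f\le q\}$, which gives the first inequality. For the second, integrate $\varphi(u+\epsilon)\le e^{-t\epsilon}\varphi(u)$ over $u\ge t$.
\end{proof}

Part (i) of Theorem \ref{thm:sep} is in the spirit of Borell's noise stability inequality \cite{Borell1985}. Its proof uses the classical single crossing argument of \cite{Karlin1963}.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
In both cases $f_i$ is locally strictly monotone in one direction. Its level sets are therefore negligible and the margins are continuous.

\textbf{Case (i).} By continuity in $a$ we may assume $a<L$. Let $\kappa=\sqrt{L^2-a^2}/a$ and write $x=(x_0,x')$, with $x_0=\langle x,h\rangle$ and $x'\perp h$. There are real valued functions $\alpha_1,\alpha_2$ such that
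$$
\{f_1>q_1\}=\{x_0>-\alpha_1(x')\},\qquad\{f_2>q_2\}=\{x_0<\alpha_2(x')\}.
$$
Almost everywhere, $\nabla f_1$ has a component at least $a$ along $h$, and so an orthogonal component of norm at most $\kappa a$. Thus $f_1$ is non-decreasing in every direction $\kappa\norm{v}h+v$ with $v\perp h$. It follows that $\alpha_1$ is $\kappa$-Lipschitz, and the same holds for $\alpha_2$. Integrating over $x_0$,
$$
p_i=\E\Psi(\alpha_i),\qquad \Prob(Y_1>q_1,Y_2>q_2)=\E\bigl(\Psi(\alpha_1)+\Psi(\alpha_2)-1\bigr)_+ ,
$$
where $\alpha_i$ stands for $\alpha_i(X')$.

Let $\xi$ be a standard Gaussian variable independent of $X$. Put $\beta_i=b_i+\kappa\xi$, with $b_i$ chosen so that $\E\Psi(\beta_i)=p_i$, and let $D_i(r)=\Prob(\alpha_i>r)-\Prob(\beta_i>r)$. Then $\int D_i\varphi=0$. By Lemma \ref{lem:over}, if $D_i(r)\le0$ then $D_i\le0$ on $[r,\infty)$. Consequently, if $D_i(r)>0$ then $D_i>0$ on $(-\infty,r]$. In both situations $\int_r^\infty D_i\varphi\le0$, that is,
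$$
\E\bigl(\Psi(\alpha_i)-\Psi(r)\bigr)_+\le\E\bigl(\Psi(\beta_i)-\Psi(r)\bigr)_+\qquad\text{for all }r .
$$
Take $r_1=-r_2=(b_1-b_2)/2$. Then $\Psi(r_1)+\Psi(r_2)=1$ and $\beta_1-r_1=\beta_2-r_2$, so
\begin{align*}
\E\bigl(\Psi(\alpha_1)+\Psi(\alpha_2)-1\bigr)_+
&\le\sum_{i=1}^2\E\bigl(\Psi(\alpha_i)-\Psi(r_i)\bigr)_+
\le\sum_{i=1}^2\E\bigl(\Psi(\beta_i)-\Psi(r_i)\bigr)_+\\
&=\E\bigl(\Psi(\beta_1)+\Psi(\beta_2)-1\bigr)_+\\
&=\Prob(\kappa\xi+X_0>-b_1,\ \kappa\xi-X_0>-b_2).
\end{align*}
These two events have probabilities $p_1$ and $p_2$. The Gaussian variables $\kappa\xi\pm X_0$ have correlation $(\kappa^2-1)/(\kappa^2+1)=\rho$, which proves (i).

\textbf{Case (ii).} Let $\Prob(Y_i>q_i)=p$ and $r=\delta/2$, and set
$$
A=\{f_1>q_1\}\cap\{f_2>q_2\},\qquad A'=\{f_1>q_1+ar\}\cup\{f_2>q_2+ar\}.
$$
Fix $y\in\R^n$ and let $h$ separate $f_1,f_2$ on $B(y,\delta)$. Both translations by $\pm rh$ send $A\cap B(y,r)$ into $A'\cap B(y,\delta)$. Choose the sign for which $\langle y,\pm h\rangle\le0$. Then $\norm{x\pm rh}^2\le\norm{x}^2+3r^2$ on $B(y,r)$, hence
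$$
\gamma_n\bigl(A\cap B(y,r)\bigr)\le e^{3r^2/2}\,\gamma_n\bigl(A'\cap B(y,2r)\bigr).
$$
Integrating in $y$ with respect to Lebesgue measure gives $\gamma_n(A)\le2^ne^{3r^2/2}\gamma_n(A')$. Finally $\gamma_n(A')\le2pe^{-tar/L}$ by Lemma \ref{lem:over}.
\end{proof}

\section{Limitations through multivariate Extreme Value Theory}
The example above shows that non-smooth flows can have dependent extremes. Our main result describes the limits they can reach.

Let $\mathcal E=[-\infty,\infty)^d\setminus\{(-\infty,\dots,-\infty)\}$. A \emph{test function} is a bounded continuous function on $\mathcal E$ which vanishes on $\{\max_jz_j\le-M\}$ for some $M$.

\begin{definition}
An \emph{exponent measure} is a Borel measure $\Lambda$ on $\mathcal E$ such that $\Lambda(A+T\one)=e^{-T}\Lambda(A)$ for all $A$ and $T$, and $\Lambda(z_j>0)=1$ for all $j$. For $Y$ with continuous margins, we write $Y\in\D(\Lambda)$ if, for every test function $u$,
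$$
e^T\,\E\,u(Z-T\one)\longrightarrow\int u\,d\Lambda\qquad(T\to\infty).
$$
\end{definition}

We use the following standard facts (see \cite[Chapter 5]{Resnick1987}). Exponent measures are in bijection with extreme value copulas, and $Y\in\D(\Lambda)$ means that the copula of componentwise maxima of independent copies of $Y$ converges to the copula of $\Lambda$. It is enough to check the convergence on the sets $\{z:\exists j,\ z_j>x_j\}$, $x\in\R^d$. Finally, there is a random vector $W\in[0,d]^d$ with $\E W_j=1$ such that
\begin{equation}\label{eq:spectral}
\Lambda(\exists j,\ z_j>x_j)=\E\max_jW_je^{-x_j}.
\end{equation}

For non-empty $J\subset\{1,\dots,d\}$, let $\Lambda_J$ be the restriction of $\Lambda$ to the points whose finite coordinates are exactly those of $J$. We view it as a measure on $\R^J$. It describes the events in which the coordinates of $J$, and no others, are extreme.

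\begin{definition}
We call $\Lambda$ \emph{log-Lipschitz} if every $\Lambda_J$ is either zero or has a density
$$
\exp\bigl(-\bar z-\psi_J(z-\bar z\one)\bigr),\qquad z\in\R^J,
$$
with $\psi_J$ Lipschitz. We call it \emph{nearly log-Lipschitz} if the same holds with $\psi_J$ the sum of a Lipschitz function and a bounded measurable function.
\end{definition}

\begin{thm}\label{thm:main}
Let $\Lambda$ be an exponent measure in dimension $d\ge2$.
\begin{itemize}
\item[(i)] If $F$ is a flow of $\R^n$, $n\ge d$, and the first $d$ coordinates of $F(X)$ are in $\D(\Lambda)$, then $\Lambda$ is nearly log-Lipschitz.
\item[(ii)] If $\Lambda$ is log-Lipschitz, or if $d=2$ and $\Lambda$ is nearly log-Lipschitz, there is a flow $F$ of $\R^d$ such that $F(X)\in\D(\Lambda)$.
\item[(iii)] For every $\Lambda$ there is a Lipschitz map $G:\R^2\to\R^d$ such that $G(X)\in\D(\Lambda)$.
\end{itemize}
In particular, a bivariate extreme value copula is attainable by a flow if and only if its exponent measure is nearly log-Lipschitz.
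\end{thm}

The criterion is easy to apply. The logistic model with $0<\alpha<1$ has a density proportional to $\prod_je^{-z_j/\alpha}\,(\sum_je^{-z_j/\alpha})^{\alpha-d}$ on $\R^d$ and no other mass, so it is attainable in every dimension. For the limit of a bivariate Student law with $\nu$ degrees of freedom and correlation $|\rho|<1$, and for the H\"usler--Reiss model \cite{Husler1989} with parameter $\gamma>0$, the densities of $\Lambda_{\{1,2\}}$ are respectively proportional to
$$
e^{-\bar z}\Bigl(\cosh\frac{z_1-z_2}{\nu}-\rho\Bigr)^{-1-\nu/2}
\qquad\text{and}\qquad
e^{-\bar z}\exp\Bigl(-\frac{(z_1-z_2)^2}{2\gamma}\Bigr).
$$
The first is attainable and the second is not. So no pair of coordinates of a flow, in any dimension, has the extremal dependence of a Brown--Resnick process. Complete dependence and all dependent max-linear models are excluded too, since some $\Lambda_J$ is then singular.

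The construction in (ii) is a monotone rearrangement along rays, which we isolate first.

\begin{lem}\label{lem:ray}
Let $g$ be positive and locally Lipschitz outside a ball of $\R^d$, $d\ge2$. Suppose that, for almost every $y$ of large norm,
$$
\norm{\nabla\log g(y)}\le C\norm{y},\qquad\langle y,\nabla\log g(y)\rangle\le-c\norm{y}^2 .
$$
Then there is a flow $F$ of $\R^d$ such that $F(X)$ has density $g$ outside a ball.
\end{lem}

\begin{proof}
Let $\omega$ be the area of the unit sphere. For a unit vector $\theta$ put
$$
m(r,\theta)=\omega r^{d-1}g(r\theta),\qquad S(r,\theta)=\int_r^\infty m(u,\theta)\,du .
$$
For $R$ large and $u\ge r\ge R$, the assumptions give
$$
e^{-C(u^2-r^2)}\le\frac{m(u,\theta)}{m(r,\theta)}\le e^{-c(u^2-r^2)},
$$
first for almost all $\theta$ and then for all $\theta$ by continuity. After enlarging $R$, we get for $r\ge R$, uniformly in $\theta$,
$$
S\asymp m/r,\qquad-\log S\asymp r^2,\qquad\int_r^\infty u^2m(u,\theta)\,du\le Cr^2S(r,\theta).
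$$
The function $\log m(u,\cdot)$ is $Cu^2$-Lipschitz on the sphere. Integrating along a geodesic and then in $u$, the last bound shows that $\log S(r,\cdot)$ is $Cr^2$-Lipschitz.

Let $Q(\tau)=-\log\Prob(\norm{X}>\tau)$, which satisfies $Q\asymp\tau^2$ and $Q'\asymp\tau$ on $[1,\infty)$. Define
$$
\tau(r,\theta)=Q^{-1}\bigl(-\log S(r,\theta)\bigr)\ \text{ for }r\ge R,\qquad
\tau(r,\theta)=\frac rR\,\tau(R,\theta)\ \text{ for }r\le R .
$$
By the estimates above, $\tau\asymp r$, $\partial_r\tau\asymp1$, and $\tau(r,\cdot)$ is $Cr$-Lipschitz. So $\Phi(r\theta)=\tau(r,\theta)\theta$ is a bijection of $\R^d$.

For $r\le r'$, the difference $\tau(r',\theta')-\tau(r,\theta)$ is the sum of a term $\asymp r'-r$ and a term bounded by $Cr\norm{\theta-\theta'}$. Therefore
\begin{align*}
\norm{\Phi(r'\theta')-\Phi(r\theta)}&\asymp|\tau(r',\theta')-\tau(r,\theta)|+r\norm{\theta-\theta'}\\
&\asymp r'-r+r\norm{\theta-\theta'}\asymp\norm{r'\theta'-r\theta},
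\end{align*}
and $F=\Phi^{-1}$ is a flow. The direction of $F(X)$ is uniform. Given that it equals $\theta$, the norm of $F(X)$ exceeds $r\ge R$ with probability $e^{-Q(\tau(r,\theta))}=S(r,\theta)$. Hence $F(X)$ has density $g$ outside $B(0,R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part (i).} We may assume $F(0)=0$. Let $Y=F(X)$. In this part the constants depend only on $K$ and $n$. By change of variables, $Y$ has a density $g$ with $g(y)\asymp\exp(-\norm{F^{-1}(y)}^2/2)$ at every point. Hence
\begin{gather}
ce^{-K^2\norm{y}^2/2}\le g(y)\le Ce^{-\norm{y}^2/(2K^2)},\label{eq:gauss}\\
g(y+v)\ge c\,g(y)\,e^{-K^2\norm{v}(\norm{y}+\norm{v})}.\label{eq:shift}
\end{gather}

\emph{The scale of the margins.} Let $g_j(q)$ be the density of $Y_j$, obtained by integrating $g$ over $\{y_j=q\}$. By (\ref{eq:gauss}), $g_j(q)\ge ce^{-K^2q^2/2}$, while the points with $\norm{y}>2K^2q$ contribute at most $Ce^{-K^2q^2}$. For large $q$, at least half of $g_j(q)$ thus comes from $\norm{y}\le2K^2q$. Applying (\ref{eq:shift}) there gives $g_j(q+v)\ge cg_j(q)$ for $|v|\le2/q$. Exchanging the two points, we get $g_j\asymp g_j(q)$ on $[q,q+1/q]$, so
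$$
\Prob(q<Y_j\le q+1/q)\asymp g_j(q)/q .
$$
Write $\Prob(Y_j>q)=\bar\Psi(t)$. By (\ref{eq:gauss}), $H_j(q)\asymp q^2$ and $t\asymp q$. The overshoot bound of Lemma \ref{lem:over} gives
$$
\Prob(Y_j>q+1/q)\le e^{-t/(Kq)}\,\Prob(Y_j>q)\le(1-c)\,\Prob(Y_j>q).
$$
Therefore $\Prob(Y_j>q)\asymp g_j(q)/q$. In other words, for almost every large $q$,
\begin{equation}\label{eq:hazard}
H_j'(q)\asymp q\asymp\sqrt{H_j(q)} .
\end{equation}

\emph{Translations of $\Lambda_J$.} Fix $J$, a vector $w\in\R^J$, and a continuous $u\ge0$ with compact support in $\R^J$. For $M>0$ set
$$
u_M(z)=u(z_J)\prod_{i\le d,\ i\notin J}\min\bigl(1,(-M-z_i)_+\bigr).
$$
This is a test function. So is $u_M^w$, defined in the same way with $u(z_J-w)$ in place of $u(z_J)$.

Let $\Phi_w$ replace $y_j$ by $H_j^{-1}(H_j(y_j)+w_j)$ for $j\in J$ and leave the other coordinates unchanged. We consider it on the set where $(H_j(y_j)-T)_{j\in J}$ is in the support of $u$. For large $T$, (\ref{eq:hazard}) shows that its Jacobian is $\asymp1$ there and that $\norm{\Phi_w(y)-y}\le C\norm{w}/\sqrt T$. The constants do not depend on $u$ or $w$, although the threshold for $T$ does.

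If moreover $\norm{y}\le2K\sqrt T$, then (\ref{eq:shift}) gives $g(\Phi_w(y))\ge ce^{-C\norm{w}}g(y)$. Also $\Prob(\norm{Y}>2K\sqrt T)\le\Prob(\norm{X}>2\sqrt T)=o(e^{-T})$. With $Z=(Z_1,\dots,Z_d)$, the change of variables $\Phi_w$ thus yields
$$
\E\,u_M^w(Z-T\one)\ge ce^{-C\norm{w}}\bigl(\E\,u_M(Z-T\one)-o(e^{-T})\bigr).
$$
Multiply by $e^T$, let $T\to\infty$, and then let $M\to\infty$. The product in $u_M$ decreases to the indicator that $z_i=-\infty$ for all $i\notin J$. As $u$ is arbitrary, for every Borel set $A\subset\R^J$,
\begin{equation}\label{eq:quasi}
\Lambda_J(A+w)\ge ce^{-C\norm{w}}\Lambda_J(A).
\end{equation}

\emph{The density of $\Lambda_J$.} Suppose $\Lambda_J\ne0$ and let $D(z)=\Lambda_J(B(z,1))$. By (\ref{eq:quasi}), $D$ is positive and $|\log D(z)-\log D(z')|\le C(1+\norm{z-z'})$. Using (\ref{eq:quasi}) for $w$ and $-w$, and then Fubini's theorem,
$$
\Lambda_J(A)\asymp\int_{\norm{w}<1}\Lambda_J(A+w)\,dw=\int_AD(z)\,dz .
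$$
So $\Lambda_J$ has a density $\asymp D$. By homogeneity this density can be written $\exp(-\bar z-\psi_J(z-\bar z\one))$, with $\psi_J+\log D$ bounded on the hyperplane $\{\bar s=0\}$. On that hyperplane, $-\log D$ is at bounded distance from the Lipschitz function $s\mapsto\inf_{s'}\{-\log D(s')+C\norm{s-s'}\}$. This proves (i).

\medskip
\textbf{Part (ii), log-Lipschitz case.} We place one ridge of density along the ray through $\sum_{j\in J}e_j$ for each $J$ with $\Lambda_J\neq0$. Let $z(y)=(y_j|y_j|/2)_{j\le d}$.

Fix such a $J$ and let $k=|J|$. Write $y'=(y_i)_{i\notin J}$, let $\bar z$ be the mean of $z_J(y)$, and let $s=z_J(y)-\bar z\one$. If $\psi_J$ is $\ell$-Lipschitz, put $\beta=2\ell+2$ and
$$
g_J(y)=c_J\Bigl(\frac{\norm{y}}{\sqrt k}\Bigr)^k
\exp\Bigl(-\frac{\norm{y}^2}{2k}-\norm{y'}^2-\psi_J(s)-\beta\,(\norm{s}-\norm{y})_+\Bigr).
$$
Here $c_J$ is chosen so that $\pi_J(dy')=c_Je^{-(1+\frac1{2k})\norm{y'}^2}dy'$ is a probability measure, and $c_J=1$ if $k=d$.

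The map $y\mapsto s$ is $\mathcal C^1$ and positively homogeneous of degree $2$, so $\norm{\nabla\log g_J}\le C\norm{y}$ for $\norm{y}\ge1$. Along a ray, with $r=\norm{y}$,
$$
r\,\partial_r\log g_J\le k-\frac{r^2}k+2\ell\norm{s}-\beta(2\norm{s}-r)1_{\norm{s}>r}\le k-\frac{r^2}k+2\ell r .
$$
Each $g_J$ thus satisfies the assumptions of Lemma \ref{lem:ray}, and so does $g=\sum_Jg_J$. Let $F$ be the resulting flow and $Y=F(X)$. We claim that for every test function $u$,
\begin{equation}\label{eq:ridge}
e^T\int u\bigl(z(y)-T\one\bigr)\,g_J(y)\,dy\longrightarrow\int u\,d\Lambda_J .
\end{equation}
Suppose $u$ vanishes on $\{\max_jz_j\le-M\}$. We split the integral using the open cone
$$
\Gamma=\Bigl\{y:\ \norm{y'}<\frac{\norm{y}}{2\sqrt k}<\min_{j\in J}y_j\Bigr\},
$$
which contains the ray through $\sum_{j\in J}e_j$.

\emph{Outside $\Gamma$.} Let $V(y)=\norm{y}^2/(2k)+\norm{y'}^2+2\norm{s}$. By the choice of $\beta$, $\log g_J\le-V+C\norm{y}$ for $\norm{y}\ge1$. For $i\notin J$ we have $V-z_i\ge\norm{y}^2/(2k)$. For $j\in J$,
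$$
V-z_j\ge\Bigl(\frac{\norm{y}^2}{2k}-\bar z\Bigr)+\norm{y'}^2+\norm{s}.
$$
These three terms are non-negative, and they vanish together only on the ray. By compactness and homogeneity, $V\ge\max_jz_j+c\norm{y}^2$ outside $\Gamma$. The contribution of this region to (\ref{eq:ridge}) is therefore at most
$$
e^M\sup|u|\int_{\norm{y}^2>2(T-M)}e^{-c\norm{y}^2+C\norm{y}}\,dy\longrightarrow0 .
$$

\emph{Inside $\Gamma$.} Use the variables $x=z_J(y)-T\one$ and $y'$. Then $dx=\prod_{j\in J}y_j\,dy_j$ and $\norm{y}^2/(2k)=T+\bar x+\norm{y'}^2/(2k)$, so that
$$
e^Tg_J(y)\,dy=\frac{(\norm{y}/\sqrt k)^k}{\prod_{j\in J}y_j}\,e^{-\beta(\norm{s}-\norm{y})_+}\ \Lambda_J(dx)\,\pi_J(dy').
$$
On $\Gamma$ the factor in front of $\Lambda_J\otimes\pi_J$ is at most $2^k$, and the largest coordinate of $z(y)$ has its index in $J$. So the integrand is bounded and supported in $\{\max_jx_j>-M\}$, a set of finite measure. Now fix $(x,y')$ and let $T\to\infty$. The point $y$ is eventually in $\Gamma$, the factor tends to $1$, and $z_i(y)-T\to-\infty$ for $i\notin J$. Dominated convergence proves (\ref{eq:ridge}).

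For large $T$ the integral in (\ref{eq:ridge}) only involves the region where $Y$ has density $g$. Summing over $J$ gives
\begin{equation}\label{eq:limit}
e^T\,\E\,u\bigl(z(Y)-T\one\bigr)\longrightarrow\int u\,d\Lambda .
\end{equation}
In particular $\Prob(z_j(Y)>T)\sim e^{-T}$, so $\{Z_j>T+x_j\}=\{z_j(Y)>T+x_j+o(1)\}$. Since (\ref{eq:spectral}) is continuous in $x$, we conclude that $Y\in\D(\Lambda)$.

\medskip
\textbf{Part (ii), case $d=2$.} We may assume $\Lambda_{\{1,2\}}\ne0$. In the coordinates $\bar z$ and $s=(z_1-z_2)/2$, its density is $e^{-\bar z}\lambda(s)$, where $\lambda\asymp e^{-\psi}$ with $\psi$ Lipschitz. On each interval $[i,i+1]$, $i\in\mathbb Z$, define
$$
\lambda_0(s)=\exp\bigl(-\psi(s)+b_i\sin^2(\pi s)\bigr),
$$
with $b_i$ chosen so that $\int_i^{i+1}\lambda_0=\int_i^{i+1}\lambda$. This condition forces $\int_0^1e^{b_i\sin^2(\pi s)}ds\asymp1$, so the $b_i$ are bounded. Hence $\log\lambda_0$ is Lipschitz and $\lambda_0\asymp\lambda$.

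Let $\sigma$ be the increasing map which fixes the integers and sends $\lambda_0(s)ds$ to $\lambda(s)ds$. It is bi-Lipschitz, because both densities are $\asymp e^{-\psi(i)}$ on $[i,i+1]$. Define
$$
\Theta(\bar z,s)=\bigl(\bar z,\ s+\eta_i(\bar z)(\sigma(s)-s)\bigr)\ \text{ for }s\in[i,i+1],\qquad
\eta_i(\bar z)=\min\bigl(1,(\bar z-2|i|-2)_+\bigr).
$$
This map preserves each strip $\{i\le s\le i+1\}$, fixes its boundary, and is bi-Lipschitz on it uniformly in $i$. So $\Theta$ is a flow of $\R^2$. It moves each $z_j$ by at most $1$, and it is the identity outside the invariant region $\{\bar z\ge2,\ |s|\le\bar z/2\}$.

On that region, the differential of $y\mapsto z(y)$ is diagonal with both entries $\asymp\sqrt{\bar z}$. As $\Theta$ preserves $\bar z$, the homeomorphism $\tilde\Theta=z^{-1}\circ\Theta\circ z$ and its inverse have bounded local Lipschitz constants. Thus $\tilde\Theta$ is a flow.

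Let $F_0$ be the flow of the previous case, built with $\lambda_0$ in place of $\lambda$. The proof of (\ref{eq:ridge}) did not use the normalisation of the margins, so it applies to $F_0$. Repeat it with $u(\Theta(z(y))-T\one)$ in place of $u(z(y)-T\one)$. All bounds hold with $M+1$ in place of $M$, and only the pointwise limits need to be checked:
\begin{itemize}
\item[-] if $|J|=1$ and $(x,y')$ is fixed, then $|s|>\bar z/2$ for large $T$, so $\Theta$ has no effect,
\item[-] if $J=\{1,2\}$, then for large $T$ the point $\Theta(x+T\one)-T\one$ is obtained from $x$ by replacing $s$ with $\sigma(s)$, which turns $\lambda_0$ into $\lambda$.
\end{itemize}
So (\ref{eq:limit}) holds for $Y=\tilde\Theta(F_0(X))$, and $Y\in\D(\Lambda)$ as before.

\medskip
\textbf{Part (iii).} Realise the vector $W$ of (\ref{eq:spectral}) as a measurable function $W(X_2)$. Lipschitz functions are dense in $L^1(\gamma_1)$, so there are Lipschitz maps $\theta^k:\R\to[-k,\log d]^d$ with $\theta^0=0$ and $\exp\theta^k_j\to W_j$ almost everywhere. Let $D_k=k+1+\log d$. Choose $r_k$ larger than $4$, than $D_k$, and than the Lipschitz constants of $\theta^k$ and $\theta^{k+1}$, with $r_{k+1}\ge r_k+D_k$.

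For $x_1\ge r_0$, define $\theta(x_1,x_2)$ by linear interpolation in $x_1$ between the values $\theta(r_k,x_2)=\theta^k(x_2)$. Then $|\theta_j|\le x_1$, $|\partial_1\theta_j|\le1$ and $|\partial_2\theta_j|\le x_1$. Set
$$
G_j(x)=x_1+\frac{\theta_j(x)}{x_1}\ \text{ for }x_1\ge r_0,\qquad G_j(x)=x_1\ \text{ otherwise.}
$$
We have $\frac12\le\partial_1G_j\le\frac32$ and $|\partial_2G_j|\le1$. So $G$ is Lipschitz and $G(X)$ has continuous margins.

Fix $z\in\R^d$ and write $X_1=q+v/q$. For large $q$, the event $G_j(X)>q+z_j/q$ implies $X_1\ge q/2$ and reads $v+q\theta_j(X)/X_1>z_j$. It therefore implies $v>z_j-2\log d$. The ratio $\varphi(q+v/q)/\varphi(q)$ is at most $e^{-v}$ and tends to $e^{-v}$. For fixed $v$ and almost every $X_2$, $q\theta_j(X)/X_1$ tends to $\log W_j\in[-\infty,\log d]$. By dominated convergence,
$$
\frac q{\varphi(q)}\,\Prob\Bigl(\exists j,\ G_j(X)>q+\frac{z_j}q\Bigr)\longrightarrow
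\E\int e^{-v}\,1_{\{\exists j,\ v+\log W_j>z_j\}}\,dv=\E\max_jW_je^{-z_j}.
$$
Put $e^{-T}=\varphi(q)/q$. The same computation for a single index gives $H_j(q+z_j/q)-T\to z_j$. With (\ref{eq:spectral}), this shows that $G(X)\in\D(\Lambda)$.
\end{proof}

\section{Conclusion and future work}
A marginal transformation can give a generative model the right tails, but the joint extremes depend on the architecture. Stochastic samplers with Lipschitz drifts and smooth flows are asymptotically independent. Non-smooth flows reach exactly the nearly log-Lipschitz bivariate limits. General Lipschitz generators, as used in GANs, reach every extreme value copula from a Gaussian prior.

For $d\ge3$ our necessary and sufficient conditions for flows differ by a bounded factor in the densities, and we have not closed this gap. It may be real, since in dimension two or more some functions bounded above and below are not Jacobians of bi-Lipschitz maps (see \cite{Burago1998} and \cite{McMullen1998}). The maps we construct are also not finite networks, and it would be useful to know how many ReLU units a given accuracy requires. Finally, invertible networks that are not globally bi-Lipschitz, such as general affine couplings, are outside the scope of Corollary \ref{cor:smooth} and Theorem \ref{thm:main}(i).

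\begin{thebibliography}{99}

\bibitem{Balkema2010}
Guus Balkema and Natalia Nolde.
\newblock Asymptotic independence for unimodal densities.
\newblock {\em Advances in Applied Probability}, 2010.

\bibitem{Balkema2012}
Guus Balkema and Natalia Nolde.
\newblock Asymptotic dependence for light-tailed homothetic densities.
\newblock {\em Advances in Applied Probability}, 2012.

\bibitem{Borell1975}
Christer Borell.
\newblock The Brunn--Minkowski inequality in Gauss space.
\newblock {\em Inventiones Mathematicae}, 1975.

\bibitem{Borell1985}
Christer Borell.
\newblock Geometric bounds on the Ornstein--Uhlenbeck velocity process.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 1985.

\bibitem{Boulaguiem2022}
Younes Boulaguiem, Jakob Zscheischler, Edoardo Vignotto, Karin van der Wiel, and Sebastian Engelke.
\newblock Modeling and simulating spatial extremes by combining extreme value theory with generative adversarial networks.
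\newblock {\em Environmental Data Science}, 2022.

\bibitem{Burago1998}
Dmitri Burago and Bruce Kleiner.
\newblock Separated nets in Euclidean space and Jacobians of biLipschitz maps.
\newblock {\em Geometric and Functional Analysis}, 1998.

\bibitem{Engelke2026}
Sebastian Engelke, Nicola Gnecco, and Anne Sabourin.
\newblock Extrapolation in statistical learning with extreme value theory.
\newblock {\em arXiv:2605.01909}, 2026.

\bibitem{Girard}
St\'ephane Girard, Emmanuel Gobet, and Jean Pachebat.
\newblock Deep generative modeling of multivariate dependent extremes.
\newblock {\em Preprint hal-04700084}.

\bibitem{Hickling2024}
Tennessee Hickling and Dennis Prangle.
\newblock Flexible tails for normalizing flows.
\newblock {\em arXiv:2406.16971}, 2024.

\bibitem{Husler1989}
J\"urg H\"usler and Rolf-Dieter Reiss.
\newblock Maxima of normal random vectors: between independence and complete dependence.
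\newblock {\em Statistics \& Probability Letters}, 1989.

\bibitem{Jaini2020}
Priyank Jaini, Ivan Kobyzev, Yaoliang Yu, and Marcus Brubaker.
\newblock Tails of Lipschitz triangular flows.
\newblock In {\em International Conference on Machine Learning}, 2020.

\bibitem{Karlin1963}
Samuel Karlin and Albert Novikoff.
\newblock Generalized convex inequalities.
\newblock {\em Pacific Journal of Mathematics}, 1963.

\bibitem{Krock2023}
Mitchell Krock, Julie Bessac, and Michael Stein.
\newblock Modeling spatial asymmetries in teleconnected extreme temperatures.
\newblock {\em arXiv:2310.03220}, 2023.

\bibitem{Krupskii2018}
Pavel Krupskii, Rapha\"el Huser, and Marc Genton.
\newblock Factor copula models for replicated spatial data.
\newblock {\em Journal of the American Statistical Association}, 2018.

\bibitem{Laszkiewicz2021}
Mike Laszkiewicz, Johannes Lederer, and Asja Fischer.
\newblock Copula-based normalizing flows.
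\newblock {\em arXiv:2107.07352}, 2021.

\bibitem{Laszkiewicz2022}
Mike Laszkiewicz, Johannes Lederer, and Asja Fischer.
\newblock Marginal tail-adaptive normalizing flows.
\newblock In {\em International Conference on Machine Learning}, 2022.

\bibitem{McDonald2022}
Andrew McDonald, Pang-Ning Tan, and Lifeng Luo.
\newblock COMET flows: towards generative modeling of multivariate extremes and tail dependence.
\newblock In {\em International Joint Conference on Artificial Intelligence}, 2022.

\bibitem{McMullen1998}
Curtis McMullen.
\newblock Lipschitz maps and nets in Euclidean space.
\newblock {\em Geometric and Functional Analysis}, 1998.

\bibitem{Nag2026}
Pratik Nag, David Gunawan, and Nadja Klein.
\newblock Bayesian neural factor copula model for spatial data.
\newblock {\em arXiv:2611.36610}, 2026.

\bibitem{Oriol2021}
Beno\^it Oriol and Alexandre Miot.
\newblock On some theoretical limitations of Generative Adversarial Networks.
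\newblock {\em arXiv}, 2021.

\bibitem{Pachebat2026}
Jean Pachebat.
\newblock Tail annealing for heavy-tailed flow matching.
\newblock {\em arXiv:2605.20068}, 2026.

\bibitem{Resnick1987}
Sidney Resnick.
\newblock {\em Extreme Values, Regular Variation, and Point Processes}.
\newblock Springer, 1987.

\bibitem{Sudakov1978}
Vladimir Sudakov and Boris Tsirelson.
\newblock Extremal properties of half-spaces for spherically invariant measures.
\newblock {\em Journal of Soviet Mathematics}, 1978.

\bibitem{Wiese2019}
Magnus Wiese, Robert Knobloch, and Ralf Korn.
\newblock Copula \& marginal flows: disentangling the marginal from its joint.
\newblock {\em arXiv:1907.03361}, 2019.

\end{thebibliography}

\end{document}
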